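# Deciding Whether a One-Clause Tsetlin Machine Converges to the IDENTITY Operator Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one noisy input bit, the clauses to which a Tsetlin Machine (TM) can converge are described by a few inequalities in the granularity parameter $s$. We show that no efficient criterion decides convergence for many input bits, unless P = PSPACE. We study the machine of the one-bit theory: one clause, the standard feedback tables, no voting target, and independently drawn samples. For every fixed rational $s>1$, we construct noisy training sets of polynomial size on which this clause carries out a given polynomial-space computation, at every automaton depth above a polynomial bound. If the computation accepts, the limiting probability of the IDENTITY clause is exponentially close to one. Otherwise it is exponentially close to zero, and the clause keeps cycling. Both statements hold from every initial state. In both cases, IDENTITY is the only clause that passes the quasi-stationary stability test. Deciding convergence to IDENTITY or NOT, for a given training set and depth, is therefore PSPACE-complete.

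## 1 Introduction

A Tsetlin Machine (TM) [1] learns conjunctive clauses from binary data. Each literal of a clause is assigned a Tsetlin Automaton (TA) [2], a bounded counter that decides whether the literal is used. The model has two attractions: its clauses can be read by people, and its training needs only increments and decrements. Such simplicity suggests that the outcome of training should be predictable from the data.

Zhang, Jiao, Granmo and Goodwin [3] began this programme with one clause and one input bit. They froze one TA and computed the steady state of the other as the depth $N$ grows. This gave intervals of $s$ for learning IDENTITY and NOT under label noise, which they proposed as a basis for more complex expressions. Later papers treat noise-free XOR [4], AND and OR [5]. A recent analysis [6] reaches $k$ bits and irrelevant variables, and shows that wrong labels prevent exact convergence. Belaid et al. [7] identify the coupling between literals as the main obstacle, and prove convergence for a modified algorithm without it. What remains missing is an $n$-bit counterpart of the noisy analysis in [3]: a criterion that tells, from the data and $s$, whether a deep clause settles on a given pattern.

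In this article, we prove that no efficient criterion exists for general training sets, unless P = PSPACE. On suitable data, the coupling between literals turns a single clause, trained without a voting target, into a general-purpose computer. The same construction shows that the quasi-stationary method does not extend to many bits. A clause can be the only one that passes its test and still have a steady-state probability that vanishes as $N\to\infty$.

Hardness results are known for other iterative methods. Local search [8] and online gradient descent on a chosen sequence of examples [9] can encode polynomial-space computations, and replicator dynamics can simulate Turing machines [10]. Braverman, Rojas and Schneider [11] prove space lower bounds for the invariant measures of general noisy systems. In our setting, the update rule is fixed, the sample order is random, and the initial state is eventually forgotten. The clause must therefore generate its own clock and recover from every error.

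We borrow dual-rail coding and master–slave registers from circuit design. Reductions from halting on all configurations appear in [12], and our comparison of exponential lifetimes follows the ideas of Freidlin and Wentzell [13].

Section 2 fixes the model. Section 3 states and proves the results, and Section 4 concludes.

## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata and the clause

An input $X\in\{0,1\}^n$ has $2n$ literals, $x_1,\neg x_1,\dots,x_n,\neg x_n$. The TA of literal $\ell$ has a position $a_\ell\in\{-N+1,\dots,N\}$. The literal is *included* if $a_\ell\ge1$ and *excluded* otherwise. The clause $C$ is the conjunction of the included literals, and the empty clause has value 1. The IDENTITY clause is $C=x_1$, and the NOT clause is $C=\neg x_1$.

### 2.2 The training process

At each step, a sample $(X,y)$ is drawn uniformly, with replacement, from a finite list $\mathcal S$. Given the sample, the TAs independently draw moves $\xi_\ell$ from the following table, which restates the feedback tables of [1], [3].

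| Feedback | Condition | Move |
|---|---|---|
| Type I ($y=1$) | $C(X)\ell(X)=1$ | $+1$ with probability $1-1/s$ |
| Type I ($y=1$) | $C(X)\ell(X)=0$ | $-1$ with probability $1/s$ |
| Type II ($y=0$) | $C(X)=1,\ \ell(X)=0$ | $+1$ |

In all other cases $\xi_\ell=0$. A move that would leave the range is cancelled, which we call *clipping*.

Let $\pi_N(C)$ be the limit, as time tends to infinity, of the probability that the clause is $C$. For definiteness, all positions start at 0. The limit exists because either every state has a self-loop or, if there is no positive sample, the positions never decrease. As in the noisy analysis of [3], convergence to $C$ means that $\pi_N(C)$ is close to 1.

### 2.3 Drifts and stable clauses

For a Boolean function $f$, put
$$P(f)=\Pr(y=1,f(X)=1),\qquad Q(f)=\Pr(y=0,f(X)=1),\qquad \theta=\Pr(y=1)/s .$$
By the table, the expected move, or *drift*, of literal $\ell$ is
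$$d_\ell=P(C\wedge\ell)+Q(C\wedge\neg\ell)-\theta. \tag{1}$$

We call $C$ *stable* if its literals have positive drift and all other literals have negative drift. This is the quasi-stationary test of [3]. For $n=1$ and $C=x_1$, it is their condition $s_2<s<s_6$.

## 3 Analytical Procedure and Main Results for the $n$-bit Case

### 3.1 Main results

A *program* is a map $F:\{0,1\}^m\to\{0,1\}^m$ such that $z_1=1$ implies $F(z)_1=1$. It is given by a formula in disjunctive normal form (DNF) for each output bit. We say that $z$ *halts* if some iterate of $z$ has first bit 1.

**Theorem 1.** *Fix a rational $s>1$. From a program $F$, one can construct in polynomial time a list $\mathcal S$ and a polynomially bounded integer $K$ with the following properties. The only stable clause is $x_1$. For every $N\ge K^{103}$, the limiting distribution does not depend on the initial state. With $\beta=\exp(-N/(8K^{102}))$:*

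*(a) If every $z$ halts, then $\pi_N(x_1)\ge1-\beta$.*

*(b) Otherwise, $\pi_N(x_1)\le\beta$, and $\pi_N(C)\le0.9$ for every clause $C$. In the steady state, with probability at least $1-\beta$, the machine runs through consecutive iterates of a non-halting $z$ during the next $\exp(N/K^{43})$ steps. Each iteration takes $\Theta(K^{20}N)$ steps, and each bit is read by comparing the positions of two designated TAs.*

**Theorem 2.** *Fix a rational $s>1$. Given $\mathcal S$ and $N$, in unary or binary, it is PSPACE-complete to distinguish $\pi_N(x_1)\ge0.99$ from $\pi_N(x_1)\le0.01$. Given $\mathcal S$ alone, it is PSPACE-hard to distinguish $\lim_{N\to\infty}\pi_N(x_1)=1$ from $\lim_{N\to\infty}\pi_N(x_1)=0$. Hardness holds even when $x_1$ is the only stable clause. The same statements hold for $\neg x_1$.*

**Conventions.** The notation $O(\cdot)$ hides factors that may depend on $s$ and are polynomial in the size of $F$. These factors never depend on $K$, on $N$ or on time. We put $\varepsilon=1/K$ and choose $K$ last, so large that every quantity $O(\varepsilon)$ below is as small a constant as we need. We assume $N\ge\varepsilon^{-103}$ and omit roundings to integers.

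### 3.2 The training set

We identify each input $v$ with its non-negated literal, and let $u_v$ indicate that this literal is excluded. Let $X^Z$ be the input vector whose zeros are exactly the set $Z$. If no negated literal is included, then $C(X^Z)=\prod_{v\in Z}u_v$. Hence $P(C)$ and $Q(C)$ are multilinear polynomials in $u$, whose coefficients are the probabilities of the samples $(X^Z,1)$ and $(X^Z,0)$. Equation (1) becomes
$$d_v=G+u_v\,\partial_v(Q-P),\qquad G=P-\theta, \tag{2}$$
where $\partial_v$ is the derivative in $u_v$. We specify the data by giving these two polynomials.

The inputs are $e=x_1$, a *guard* $h$, a *relay* $r$, and $k=2m+3$ *pairs* $(i^+,i^-)$. The pairs are a latch $0$, two clock pairs $1,2$, and two registers $A_1,\dots,A_m$ and $B_1,\dots,B_m$. The non-negated literals other than $e$ are called *auxiliary*. Put
$$w_i=a_{i^+}-a_{i^-},\qquad \sigma_i=u_{i^-}-u_{i^+},\qquad \omega_i=u_{i^-}+u_{i^+},\qquad U=\prod_{v\ne e}u_v .$$
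A step is *clean* if exactly one literal of every pair is included. On a clean step, $\sigma_i=\operatorname{sgn}w_i$.

The idea is as follows. The common drift $G$ will be negative, while Type II Feedback prevents both literals of a pair from sinking. Each pair then stores one bit, and $G$ cancels from the motion of $w_i$. The interactions arising from $Q-P$ are reciprocal, so we add a one-way channel to build a clock. Pair 2 changes $G$, the relay measures $G$, and the relay acts on pair 1 and on the registers.

We use the constants
$$\theta=\varepsilon^4,\quad D=\varepsilon^9,\quad \Lambda=\varepsilon^{10},\quad \alpha=\varepsilon^{11},\quad \kappa=\varepsilon^{12},\quad \gamma=\varepsilon^{19},\quad J=\varepsilon^{20},\quad \nu=\varepsilon^{47}.$$

We may assume that no DNF term repeats a variable. Turn each term into a monomial by replacing $z_i$ with $u_{A_i^-}$ and $\neg z_i$ with $u_{A_i^+}$. Let $\chi_j$ be the sum of these monomials for output bit $j$. Let $b$ be one more than twice the total number of terms. Define
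$$\lambda=\varepsilon\kappa+(1-2\varepsilon)\kappa(1-u_{2^+})+\Lambda(1-u_{0^+}),$$
$$\begin{aligned}\Phi={}&-J\big[2\sigma_1\sigma_2+4\sigma_1(1-2u_r)+\omega_1+\omega_2+\omega_0+\sigma_0(1+\sigma_{A_1})\big]\\&-\gamma u_r\sum_j\big[\sigma_{B_j}(2\chi_j-1)+b\,\omega_{A_j}\big]-\gamma(1-u_r)\sum_j\big[\sigma_{A_j}\sigma_{B_j}+2\omega_{B_j}\big].\end{aligned}$$
Expand $\Phi=\Phi^+-\Phi^-$, where $\Phi^\pm$ have non-negative coefficients of total size $O(\gamma)$. The data are
$$P=\theta+\nu-2\Lambda+2\Lambda U+u_e\big(2\Lambda-\nu-\lambda+p_0u_h+\Phi^-\big),$$
$$Q=(2\Lambda-2\nu)U+u_e\Big(2\Lambda-\nu-\lambda-\alpha+q_0u_h+D\sum_iu_{i^+}u_{i^-}+\kappa u_r+\Phi^+\Big).$$

We choose $p_0$ and $q_0$ so that the coefficients of $P$ sum to $s\theta$ and those of $Q$ sum to $1-s\theta$. Thus $p_0=(s-1)\theta-O(\Lambda)$ and $q_0=1-O(\theta)$. All coefficients are non-negative and have a polynomially bounded common denominator. They therefore define a list $\mathcal S$ of polynomial length.

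Write $X^\circ=X^{\{e,h\}}$ and $V=C(X^\circ)$. The samples at points other than $X^\emptyset$ and $X^\circ$ have total probability $O(D)$. Including a negated literal cannot increase $P(C)$, so in every state
$$d_v\le-\varepsilon\kappa/2+p_0V\quad\text{for each included auxiliary literal }v. \tag{3}$$

When $e$ and all negated literals are excluded, Eq. (2) gives
$$\begin{aligned}G&=-\lambda+p_0u_h+2\Lambda U+\Phi^-,& d_h&=G+(q_0-p_0)u_h+O(\gamma),\\ d_{i^\pm}&=G+Du_{i^+}u_{i^-}+O(\gamma),& d_r&=G+\kappa u_r+O(\gamma),\\ d_e&=d_h+\textstyle\sum_id_{i^+}-kG+\kappa u_r-\alpha+O(\gamma).\end{aligned} \tag{4}$$

In these states, the drift of $w_i$ is $f_i=u_{i^+}\partial_{i^+}\Phi-u_{i^-}\partial_{i^-}\Phi$. It is $O(J)$ for $i=0,1,2$ and $O(\gamma)$ for the registers. On a clean step, a term $-\sigma_i\Psi$ of $\Phi$ contributes $\Psi$ to $f_i$, and a term $-\omega_i\Psi$ contributes $\sigma_i\Psi$. Each monomial of a $\chi_j$ contributes at most $2\gamma$ in absolute value to any $f_{A_i}$. Hence, on clean steps,
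$$\begin{gathered}f_0=J(\sigma_0+1+\sigma_{A_1}),\qquad f_1=J\big(\sigma_1+2\sigma_2+4(1-2u_r)\big),\qquad f_2=J(\sigma_2+2\sigma_1),\\ u_r=1:\quad \sigma_{A_j}f_{A_j}\ge\gamma/2,\qquad f_{B_j}=\gamma(2\chi_j-1),\\ u_r=0:\quad \sigma_{B_j}f_{B_j}\ge\gamma,\qquad f_{A_j}=\gamma\sigma_{B_j}+O(J).\end{gathered} \tag{5}$$

**Lemma 1.** *(a) The only stable clause is $e$. Under this clause, $e$ has drift $\nu$, auxiliary literals have drift $-\nu$, and negated literals have drift at most $-\theta/2$.*

*(b) In any state, one step lowers a chosen literal (unless it is at the bottom) and moves no other, with probability at least $\exp(-O(1/\varepsilon))$. If no negated literal is included, the same holds for raising a chosen non-negated literal (unless it is at the top). The limiting distribution does not depend on the initial state.*

**Proof:** (a) The stated drifts follow from (1) and (2). Now let $C$ be stable. If $V=1$, then $h$ is excluded and $d_h\ge q_0-\theta>0$. So $V=0$. Thus $C$ is non-empty, and stability requires $P(C)>\theta$. This forces $C(X^\emptyset)=1$, so $C$ has no negated literal. By (3), it has no auxiliary literal either.

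(b) Every literal is false on some positive sample of probability at least $\Lambda$. Use $X^\emptyset$ for negated literals, $X^\circ$ for $e$, and the sample of the monomial $U$ for auxiliary literals. To raise a literal, use $X^\emptyset$. On a positive sample, each TA acts or stays idle with probability at least $\min(1/s,1-1/s)$, which gives the bound. In particular, the state with all positions at the bottom is reachable from everywhere and has a self-loop. ∎

We call the steps in part (b) *forced moves*.

### 3.3 Pairs behave as bits

Let $W=\varepsilon^{-14}$. Define $\varphi(a)=0$ for $a\le0$, $\varphi(a)=a^2/(2W)$ for $0\le a\le W$, and $\varphi(a)=a-W/2$ for $a\ge W$. Put $\psi(w)=\varphi(w)+\varphi(-w)$. Both functions are convex and 1-Lipschitz.

For all literals and pairs, consider the increments
$$\xi_\ell,\qquad \varphi(a_\ell+\xi_\ell)-\varphi(a_\ell),\qquad \psi(w_i+\xi_{i^+}-\xi_{i^-})-\psi(w_i).$$
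Subtracting conditional means and summing gives $O(1)$ martingales. Each increment lies in an interval of length 4. For any such martingale $M$, Hoeffding's lemma shows that $\exp(\mu(M_t-\mu t)/2)$ is a supermartingale. Therefore
$$\Pr(M_t\ge\zeta+\mu t\text{ for some }t)\le \exp(-\zeta\mu/2). \tag{6}$$

A stretch of time is *$\delta$-typical* if each of these martingales changes by at most $\delta(N+|I|)$ over every subinterval $I$. By (6), a stretch of $L$ steps fails to be typical with probability
$$O\big(L\exp(-\delta^2N/2)\big). \tag{7}$$

We use the two values $\delta_0=\varepsilon^{21}$ and $\delta_1=\varepsilon^{51}$. The rest of this subsection and all of Section 3.4 are deterministic statements about a typical stretch, valid for either value. Put
$$\tau=\delta N/J,\qquad R=\delta N/\varepsilon^2,\qquad\text{so that}\qquad\gamma\tau=\varepsilon R .$$
We write $\sum_I$ for a sum over the steps of $I$.

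We will often use a confinement bound. Let $\mu\ge2\delta$, $\zeta\ge0$ and $c\ge-N+1$. Suppose that $\sum_Id_\ell\le-\mu|I|+\zeta$ whenever $a_\ell>c$ throughout $I$. Then
$$a_\ell(t)\le\max\{a_\ell(0)-\mu t/2,\ c\}+\zeta+\delta N+1. \tag{8}$$
To see this, sum the moves since the last time that $a_\ell\le c$, or since time 0. Clipping at the top only lowers $a_\ell$. The mirror image of (8) also holds. It applies as well to the highest position in a group of literals, if all have drift at least $\mu$ whenever all are excluded.

Let $\rho=1-\theta/2$, and consider three conditions.

- **(S1)** Every auxiliary position is at most $O(\delta N)$. Every negated literal $\ell$ satisfies $a_\ell-\rho a_h\le-\theta N/2+O(\delta N)$, and is therefore excluded.
- **(S2)** The literal $e$ is excluded. The guard and the higher literal of each pair have positions at least $-O(\delta N)$.
- **(S3)** The literal $0^+$ is excluded, and $a_r\ge-O(\delta N)$.

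Each application of the next lemma may enlarge the factors hidden in these conditions. We chain only a bounded number of applications.

**Lemma 2.** *There is $t_0=O(N/\varepsilon^{13})$ such that the following hold.*

*(a) From any initial state, (S1) holds at all times $t\ge t_0$. If $t\ge2t_0$ and $e$ is excluded on $[t_0,t]$, then (S2) holds at $t$. If also $t\ge3t_0$ and $0^+$ is excluded on $[2t_0,t]$, then (S3) holds at $t$.*

*(b) If (S1) and (S2) hold initially, then (S1) persists, and (S2) persists until $e$ is included. If (S3) also holds initially, it persists until $e$ or $0^+$ is included.*

**Proof:** We establish the bounds in five stages. Each takes $O(N/\varepsilon^{13})$ steps in case (a) and needs no waiting time in case (b).

*1) The guard.* When $h$ is included, $V=0$. So (3) and (8) give $a_h\le O(\delta N)$.

*2) Negated literals.* We always have $d_h\ge q_0V-\theta$. For $\ell\in\{\neg e,\neg h\}$, we have $d_\ell\le p_0V-\theta+O(D)$. Since $D=\varepsilon\theta^2$,
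$$d_\ell-\rho d_h\le-\theta^2/4. \tag{9}$$
The guard is not clipped at the top. So clipping can increase $a_\ell-\rho a_h$ only when $a_\ell=-N+1$, and then this difference is at most $-\theta(N-1)/2$. The argument for (8) now gives the bound in (S1).

Once $\neg e$ and $\neg h$ are excluded, $V=1$ implies $C(X^\emptyset)=1$. Hence $d_h\ge(q_0+\theta)V-\theta-2\Lambda$. Every other negated literal has $d_\ell\le q_0V-\theta+O(D)$. As $\rho(q_0+\theta)\ge q_0$, inequality (9) and its consequence hold for these literals too.

*3) The frequency of $V=1$.* Now $V=u_eu_h$, and both $e$ and $h$ have drift at least $q_0V-2\Lambda$. The mirror image of (8) gives $\max(a_e,a_h)\ge-O(\delta N)$.

In a window of at most $N/8$ steps, follow the higher of these two literals from the first time with $V=1$ to the last. It is never clipped, and its net rise is at most $O(\delta N)$. Summing its drift, and then summing over windows, gives
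$$\textstyle\sum_IV=O(\Lambda|I|+\delta N). \tag{10}$$

*4) Upper bounds.* We have $p_0\Lambda=O(\varepsilon^{14})$ and $\varepsilon\kappa=\varepsilon^{13}$. Thus (3), (10) and (8) bound every auxiliary position by $O(\delta N)$.

*5) Lower bounds.* Suppose $e$ is excluded. By (4), an excluded guard has drift at least $1/2$. If both literals of a pair are excluded, each has drift at least $D/2$. If $0^+$ is also excluded, then $\lambda\le(1-\varepsilon)\kappa$, and an excluded relay has drift at least $\varepsilon\kappa/2$. The mirror image of (8) gives (S2) and (S3). ∎

**Lemma 3.** *Suppose (S1) and (S2) hold throughout an interval $I$.*

*(a) All but $O(\varepsilon|I|+\tau)$ steps of $I$ are clean.*

*(b) $\sum_Id_e=\sum_I(k\lambda+\kappa u_r-\alpha)+O(\varepsilon^{14}|I|+\delta N)$.*

*(c) If (S3) also holds, then $\sum_Iu_r=\sum_I(1-u_{2^+})+O(\varepsilon|I|+\tau)$.*

**Proof:** Since $\delta\le\varepsilon^{21}$, the general bounds follow by adding those for windows with $|I|\le N/8$. Fix such a window. We first show that
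$$\textstyle\sum_Id_v=O(\gamma|I|+\delta N) \tag{11}$$
for the guard, for the literals of the pairs, and, under (S3), for the relay.

The guard and the relay stay within $O(\delta N)$ of zero, which proves (11) for them. In a pair, let $v$ be the higher literal at the start. It is not clipped in $I$. If its partner starts below $-N/2$, then $v$ remains the higher one. Otherwise neither is clipped, and $w_i$ changes by $O(\gamma|I|+\delta N)$. In both cases $v$ ends within $O(\gamma|I|+\delta N)$ of zero. This proves (11) for $v$, and the drift of its partner differs by $O(\gamma)$.

Since $U\le u_h=V$, Eqs. (4) and (10) give
$$\textstyle\sum_IG=-\sum_I\lambda+O(\varepsilon^{14}|I|+\delta N).$$
Insert this and (11) into (4). The formula for $d_e$ gives (b), and the formula for $d_r$ gives (c). The formula for $d_{i^+}$ shows that both literals of a pair are excluded on $O((\Lambda|I|+\delta N)/D)$ steps, which is within the bound in (a).

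It remains to count the steps on which both are included. On such a step, either one position is at least $W$, or $|w_i|\le W-2$.

For the first possibility, (3) and $\varphi''\le1/W$ bound the conditional mean of the increment of $\varphi(a_v)$ by
$$-\tfrac12\varepsilon\kappa\,\mathbf 1\{a_v\ge W\}+p_0V+\tfrac1{2W}.$$
The increments telescope, because clipping occurs only where $\varphi=0$. Also $0\le\varphi(a_v)\le O(\delta N)$. By (10), the number of steps with $a_v\ge W$ is $O(\varepsilon|I|+\varepsilon^{-13}\delta N)$.

For the second possibility, we may assume that it occurs in $I$. Then neither literal is clipped in $I$. On the sample $(X^\emptyset,1)$, the two TAs move up independently, so
$$\mathbb E(\xi_{i^+}-\xi_{i^-})^2\ge\theta(s-1)/s^2 .$$
By convexity, the conditional mean of the increment of $\psi(w_i)$ is at least
$$\frac{\theta(s-1)}{2s^2W}\,\mathbf 1\{|w_i|\le W-2\}-O(\gamma).$$
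The total change of $\psi(w_i)$ is $O(\gamma|I|+\delta N)$. So the number of such steps is
$$O\big((W/\theta)(\gamma|I|+\delta N)\big)=O(\varepsilon|I|+\varepsilon^{-18}\delta N).$$
This proves (a). ∎

While $0^+$ is excluded, $\lambda\le\kappa=\varepsilon\alpha$. So, as long as (S1)–(S3) hold, Lemma 3(b) and (8) give
$$a_e(t)\le\max\{a_e(0)-\alpha t/4,\ -N\}+O(\delta N). \tag{12}$$

### 3.4 The clock and the registers

Under (S1) and (S2), the change of $w_i$ over $I$ is $\sum_If_i+O(J(\varepsilon|I|+\tau))$, apart from clipping. Clipping occurs only when $|w_i|>0.9N$, and it acts towards zero.

Let $J\le\mu=O(\gamma)$, and suppose that $\sum_If_i\ge\mu|I|-O(\mu(\varepsilon|I|+\tau))$ for all $I$. Summing from the last time with $w_i>0.9N$, or from time 0, gives
$$w_i(t)\ge\min\{w_i(0)+0.99\mu t,\ 0.9N\}-O(\mu\tau). \tag{13}$$
The mirror image also holds. The error $O(\mu\tau)$ is $O(\varepsilon R)$.

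**Lemma 4.** *Suppose (S1)–(S3) hold throughout. If initially $|w_1|,|w_2|\ge R$, then within $O(N/(\varepsilon J))$ steps*
$$w_1\le0,\qquad w_2\ge N/2. \tag{14}$$
*Starting from (14), the state returns to (14) after a "turn" of four quarters, each lasting between $0.4N/J$ and $2N/J$ steps. Apart from the first $O(\tau)$ steps of each quarter, the signs of $(w_1,w_2)$ are $(-,+)$, $(-,-)$, $(+,-)$, $(+,+)$, in this order.*

**Proof:** By Lemma 3(a) and (c), $\sum_I(1-2u_r)=-\sum_I\operatorname{sgn}w_2+O(\varepsilon|I|+\tau)$. Hence, up to errors $O(J(\varepsilon|I|+\tau))$,
$$\sum_If_1=J\sum_I(\operatorname{sgn}w_1-2\operatorname{sgn}w_2),\qquad \sum_If_2=J\sum_I(\operatorname{sgn}w_2+2\operatorname{sgn}w_1).$$
These relations are invariant under the rotation $(w_1,w_2)\mapsto(w_2,-w_1)$.

Suppose that $w_1\le0$ and $w_2\ge c$, where $R\le c\le N/2$. End the quarter at the first time with $w_2\le0$. Until then, $w_1$ falls at rate at least $J$ in the sense of (13). So it is negative after $O(\tau)$ steps. From then on, $w_1$ falls at rate $3J$ and $w_2$ falls at rate $J$.

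Initially $w_2\le N+O(\delta N)$, so the quarter lasts between $0.9c/J$ and $2N/J$ steps. At its end, (13) gives $w_1\le-\min(2c,N/2)$. The rotated state thus satisfies our hypothesis with $c$ replaced by $\min(2c,N/2)$.

If $|w_1|,|w_2|\ge R$, some rotation satisfies the hypothesis with $c=R$. After $O(\log(1/\varepsilon))$ quarters, $c=N/2$. Both claims follow. ∎

A state is *ready with content $z$* if (14) holds, $|w_{A_j}|\ge R$ for all $j$, and $z_j=1$ exactly when $w_{A_j}>0$.

**Lemma 5.** *Suppose (S1)–(S3) hold throughout a turn that starts ready with content $z$. Then it ends ready with content $F(z)$, with $|w_{A_j}|\ge N/2$ for all $j$. If $F(z)_1=z_1$, then $w_{A_1}$ keeps its sign throughout the turn.*

**Proof:** In the first $O(\tau)$ steps of a quarter, the quantity $\min(|w_i|,0.9N)$ of a register pair loses at most $O(\varepsilon R)$. The rest of the quarter lasts at least $0.3N/J=0.3N/(\varepsilon\gamma)$ steps. By Lemma 3, in any interval $I$ within this part, all but $O(\varepsilon|I|+\tau)$ steps are clean and satisfy $u_r=\mathbf 1\{w_2>0\}$. We may therefore combine (5) and (13), with $\mu=\gamma/2$.

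Suppose $w_2>0$. Applying (13) up to the first possible loss of sign shows that each $w_{A_j}$ keeps its sign. On clean steps, $2\chi_j-1$ is at least 1 if output bit $j$ of $F$ is 1 on the content of $A$, and equals $-1$ otherwise. So $B$ ends the quarter holding the image of $A$ under $F$.

Suppose $w_2<0$. Then each $w_{B_j}$ keeps its sign, and $w_{A_j}$ acquires that sign. If it already has that sign, it never loses it.

In both cases, all register pairs end the quarter with $|w_i|\ge N/2$. Since $w_2$ has signs $+,-,-,+$ in the four quarters, the lemma follows. ∎

### 3.5 The infinite time horizon

Let $R_1=\varepsilon^{49}N$ be the value of $R$ for $\delta=\delta_1$. We define two sets of states.

- The set $\mathcal W$ consists of the states with clause $e$ and $|a_\ell|\ge\delta_1N$ for every literal.
- The set $\mathcal R$ consists of the states that satisfy (S1)–(S3) for $\delta_1$, are ready with a non-halting content, and have $a_e\le-R_1$, $w_0\le-N/2$ and $|w_{A_j}|\ge N/2$ for all $j$.

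Note that $\beta=\exp(-\delta_1^2N/8)$. Since $N\ge\varepsilon^{-103}$, all factors $2^m$, $N$ and fixed powers of $1/\varepsilon$ below are negligible against $1/\beta$.

**Lemma 6.** *Each of the following holds with probability at least $1-\beta/2$.*

*(a) From a state in $\mathcal W$, the clause remains $e$ for $L=\exp(\varepsilon^{47}N/4)$ steps.*

*(b) From a state in $\mathcal R$, the next $L=\exp(\varepsilon^{42}N/4)$ steps are $\delta_0$-typical and satisfy (S1)–(S3) for $\delta_0$.*

**Proof:** (a) While the clause is $e$, each TA has drift at least $\nu$ away from its action boundary. Consider the first TA to change action, and sum its moves from its last visit to the extreme position, or from time 0. Over these $t$ steps, its martingale has moved by at least $N-1+\nu t$ or $\delta_1N+\nu t$, respectively. By (6), the probability is
$$O\big(L\exp(-\nu(N-1)/2)+\exp(-\nu\delta_1N/2)\big)\le\beta/2 .$$

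(b) By (7), with probability at least $1-\beta/2$ the path is $\delta_0$-typical for $L$ steps and $\delta_1$-typical for the first $4N/\alpha$ steps. By Lemma 2(b), it suffices to show that neither $e$ nor $0^+$ becomes included.

Until the first such inclusion, Lemma 5 keeps $w_{A_1}$ negative. While $w_0<0$, we therefore have $f_0=-J$ on clean steps. By (13), $w_0$ stays below $-N/3$, so $0^+$ stays excluded.

For $t\le4N/\alpha$, Eq. (12) with $\delta_1$ gives $a_e\le-R_1+O(\delta_1N)<0$. For later times, Eq. (12) with $\delta_0$ gives $a_e\le-N+O(\delta_0N)<0$. ∎

**Lemma 7.** *From every state, the chain reaches $\mathcal W\cup\mathcal R$ within $O(2^mN/(\varepsilon J))$ steps with probability at least $\exp(-O(\varepsilon^{48}N))$.*

**Proof:** Take $\delta=\delta_1$. We describe a route made of at most four typical stretches and $O(R_1)$ forced moves. Each stretch is typical with probability at least $1/2$, by (7). The strong Markov property and Lemma 1(b) then give the probability bound. Two rules take priority along the route.

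*Rule 1.* Suppose $e$ is included at a time $t\ge t_0$. Since (S1) holds, $O(\delta_1N)$ forced moves raise $e$ and lower the auxiliary literals far enough to enter $\mathcal W$.

*Rule 2.* Suppose $0^+$ is included at a time $t\ge2t_0$, and Rule 1 has not applied. Force $0^-$ down until $w_0\ge R_1$. This preserves (S1) and (S2). While $w_0>0$, we have $f_0\ge J$ on clean steps. By (13), $w_0$ stays positive until $e$ is included. Hence $\lambda\ge\Lambda$ on clean steps, and Lemma 3 gives
$$\textstyle\sum_Id_e\ge\Lambda|I|-O(\Lambda\tau+\delta_1N).$$
So $e$ is included within $O(N/\Lambda)$ steps, and Rule 1 applies.

As long as neither rule applies, proceed as follows. At time $3t_0$, conditions (S1)–(S3) hold. Force the lower literal of each clock pair down until $|w_1|,|w_2|\ge R_1$. Wait until (14) holds, using Lemma 4. Then separate the pairs $A_j$ in the same way. These moves preserve (S1)–(S3), and the state is now ready with some content $z$. Run for $2^m+3$ turns.

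Suppose that neither rule has applied by the end. On every clean step of these turns, $\sigma_0=-1$, and so $f_0=J\sigma_{A_1}$. If $z$ halted, Lemma 5 would give $w_{A_1}>0$ throughout the last three turns. By (13), $w_0$ would then be positive throughout the last turn, contradicting $\sigma_0=-1$.

So $z$ does not halt, and $w_{A_1}<0$ throughout. Now (13) gives $w_0\le-N/2$, and (12) gives $a_e\le-N/2$. The final state is in $\mathcal R$. ∎

**Lemma 8.** *Suppose some $z$ does not halt. From every state in $\mathcal W$, the chain reaches $\mathcal R$ within $O(N/\nu)$ steps with probability at least $\exp(-O(\varepsilon^{43}N))$.*

**Proof:** First use $O(\delta_1N)$ forced moves to make every $|a_\ell|$ at least $4\delta_1N$, keeping the clause $e$.

Choose one leader in each pair: $0^-$, $1^-$, $2^+$, the literals of $A$ that encode $z$, and arbitrary literals of $B$. Give $e$ the target position $4\delta_1N$. Give $h$, $r$ and the leaders the target $-4\delta_1N$. Give the partners of the leaders the target $-2N/3$.

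Consider a modified chain. While the clause is $e$, it adjusts the upward probability of each non-negated literal on the sample $(X^\emptyset,1)$, so that the literal has drift $\nu$ towards its target. By Lemma 1(a), each probability changes from $1-1/s$ by $O(\nu/\theta)$.

Run this chain for $2N/\nu$ steps. With probability at least $1/2$, its path is $\delta_1$-typical for its own drifts. By (8) and its mirror image, no TA then changes action. Every non-negated literal ends within $\delta_1N+1$ of its target, and every negated literal ends within that distance of the bottom.

The relative entropy of the modified path law with respect to the true one is
$$H=O\big(\theta(\nu/\theta)^2\cdot N/\nu\big)=O(\varepsilon^{43}N).$$
By the data-processing inequality, an event of modified probability at least $1/2$ has true probability at least $\exp(-2H)/4$. Finally, $O(R_1)$ forced moves lower $e$ to $-R_1$, and the state is in $\mathcal R$. ∎

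**Proof of Theorem 1:** Lemma 1 gives the claims about stability and the initial state. In case (a), $\mathcal R$ is empty, and we take $\mathcal W$ as the goal. In case (b), we take $\mathcal R$.

By Lemmas 7 and 8, the goal is reached from any state within some time $t_1$ with probability at least some $p$. It is therefore reached within $t_*=\lceil N/p\rceil t_1$ steps with probability at least $1-\exp(-N)$. We compare $t_*$ with the lifetime $L$ from Lemma 6.

| Case | Time $t_*$ to reach the goal | Lifetime $L$ |
|---|---|---|
| (a) | $\exp(O(\varepsilon^{48}N))$ | $\exp(\varepsilon^{47}N/4)$ |
| (b) | $\exp(O(\varepsilon^{43}N))$ | $\exp(\varepsilon^{42}N/4)$ |

In both cases $L\ge2t_*$. Start the chain in its stationary distribution. With probability at least $1-\beta$, the behavior described in Lemma 6 holds throughout $[t_*,L]$. The state at time $t_*$ is again stationary, which proves (a).

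In case (b), $e$ is excluded on $[t_*,L]$, so $\pi_N(x_1)\le\beta$. Lemmas 4 and 5 give the simulation statement.

It remains to bound $\pi_N(C)$ for an arbitrary clause $C$. If steps with clause $C$ are not clean, they occupy an $O(\varepsilon)$ fraction of $[t_*,L]$. Otherwise, $C$ determines the sign of $w_2$. By Lemma 4, either sign occupies at most a fraction $4/4.8+O(\varepsilon)<0.85$ of this interval. Taking expectations gives $\pi_N(C)\le0.85+\beta\le0.9$. ∎

### 3.6 The complexity of convergence

**Proof of Theorem 2:** Take a deterministic polynomial-space Turing machine and an input. Encode each tape cell, together with a head marker and the control state, by a constant number of bits. Each bit of the next configuration then depends on a constant number of current bits. Let final configurations be fixed points, and extend the local rule arbitrarily to invalid encodings.

Add a binary counter with more values than there are configurations. It increases at every iteration. When it is all ones, it returns to zero and the initial configuration is reloaded. Finally, add a first bit, which becomes 1 if it is already 1 or if some cell holds the accepting state. Every output bit has a DNF of polynomial size, so this defines a program $F$.

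If the machine accepts, every orbit eventually reloads the initial configuration and then halts. If it rejects, the orbit of the initial configuration, with counter and first bit zero, never halts. Theorem 1 gives both hardness claims, with $N=K^{103}$ for the first. Flipping $x_1$ in every sample gives the claims for NOT.

For membership in PSPACE, let $M$ be the transition matrix. It has $(2N)^{2n}$ rows, and each entry is computable in polynomial time. Its limit is
$$\lim_{t\to\infty}M^t=\lim_{\eta\downarrow0}\eta\big(\mathrm{Id}-(1-\eta)M\big)^{-1}.$$
By Cramer's rule, each entry of the limit is a ratio of coefficients of two determinants whose entries are linear in $\eta$. Such determinants, and the rational arithmetic needed to sum and compare the entries, are computable in space polylogarithmic in the size of the written-out matrix [14]. This space is polynomial in the input length. ∎

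**Remark 1.** Theorem 2 also limits proofs tailored to a particular data set. Unless NP = PSPACE, no sound proof system with polynomial-time verification has polynomial-length proofs of $\lim_{N\to\infty}\pi_N(x_1)=1$ for all lists for which this is true.

**Remark 2.** The results concern the worst case. The training sets are designed for the purpose, positive samples are rare, and IDENTITY is stable with a small, inverse-polynomial margin. We have not optimized the exponents. We claim membership in PSPACE only when $N$ is given.

## 4 Conclusions

We have shown that one TM clause, trained without a voting target on independent samples, can carry out any polynomial-space computation. This holds for every fixed rational $s>1$, with polynomially many training samples and polynomial depth. The result of the computation decides whether the steady state is the IDENTITY clause or a persistent cycle. Hence having a unique stable clause does not imply convergence, and deciding convergence is PSPACE-complete.

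Unless P = PSPACE, an efficient convergence criterion for many noisy bits must therefore restrict the data or leave some cases undecided. It remains open whether hardness persists when all drift margins are constant, and when several clauses interact through a voting target.
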